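# How Many Iterations Does Accelerated Orthogonal Least-Squares Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovery of a $k$-sparse vector in $\mathbb R^m$ from $n$ noiseless Gaussian measurements by Accelerated Orthogonal Least-Squares (AOLS), which selects $L$ columns per iteration. The guarantee of Hashemi and Vikalo allows $k$ iterations whatever the value of $L$. We replace it by a bound of about $k/L$ plus a depth determined by the magnitudes of the nonzero entries. The gain is available with $n=(2+\epsilon)k\log(m/k)$ measurements, the first-order threshold of $\ell_1$ minimization. At this sampling rate and with a suitable $L$, every fixed vector of bounded dynamic range is recovered exactly, with high probability, in $O(\log^*k)$ iterations, where $\log^*$ is the iterated logarithm. For Gaussian nonzero entries, $k$ a power of $m$, and $L$ a small multiple of $k$, the number of iterations is $(1+o(1))\log\log k/\log(3/2)$. We also prove a lower bound for every signal and show that the iterated logarithm cannot be removed.

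## 1 Introduction

Sparse reconstruction asks for a vector $x\in\mathbb R^m$ with $k$ nonzero entries, given

$$y=Ax,\qquad A\in\mathbb R^{n\times m},\qquad k<n\le m. \tag{1}$$

Here $A$ has independent Gaussian entries and $x$ does not depend on $A$. A method is judged by how many measurements and how many iterations it needs. The relevant earlier work falls into three groups.

1) *Convex relaxation.* When $m/k\to\infty$, $\ell_1$ minimization recovers a fixed vector from $(2+o(1))k\log(m/k)$ measurements, and the constant is sharp for that method [2].

2) *Greedy schemes that only add columns.* Tropp and Gilbert [3] proved that orthogonal matching pursuit (OMP) succeeds in $k$ iterations with $O(k\log m)$ measurements. Fletcher and Rangan [4] lowered this to $(2+o(1))k\log(m-k)$, and [5] gives signal-dependent refinements. With $O(k)$ iterations, $O(k\log(m/k))$ measurements suffice [6].

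Several methods add many columns at once, among them stagewise OMP [7]. Under restricted isometry conditions, generalized OMP needs at most $\max\{k,\lfloor 8k/L\rfloor\}$ iterations [8]. For slowly decaying signals and $L\le\sqrt k$ it needs $O(k/L)$ [9]. Multiple orthogonal least-squares needs at most $k$ [10].

AOLS [1] is a fast implementation of the selection rule of [10]. Theorem 5 of [1] bounds the probability that it succeeds within $k$ iterations. Its corollary asks for at least $6k\log\frac{m}{k+L-1}$ measurements. That corollary is derived for $m>(k+L-1)^{3/2}$, where this quantity exceeds $2k\log m$.

3) *Greedy schemes that also discard columns.* Subspace pursuit [11] and hard thresholding pursuit [12, 13] need $O(\min\{k,\,1+\log(\|x\|/x_{\min})\})$ iterations with $O(k\log(m/k))$ measurements, where $x_{\min}$ is the smallest nonzero magnitude. For CoSaMP, the count is bounded through the number of dyadic bands occupied by the entries [14]. These are the best counts we know for exact greedy recovery at this sampling rate. They are of order $\log k$ even when all nonzero entries have the same magnitude.

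### 1.1 Contributions

The main result, Theorem 6, is a nonasymptotic bound on the probability that AOLS succeeds within a given number of iterations. Together with two lower bounds, it gives the following results.

* **Every signal.** Recovery within $k$ iterations needs only about $2k\log(m/L)$ measurements (Corollary 6.1).
* **Bounded dynamic range.** With $(2+\epsilon)k\log(m/k)$ measurements, $(1+o(1))k/L+O(\log^*k)$ iterations suffice (Corollary 6.2). Fewer than $k/L$ never do. The choice $L=\lceil k/\log^*k\rceil$ gives $O(\log^*k)$.
* **Gaussian entries.** Let $k$ be a power of $m$ and $L$ a small multiple of $k$. At the same sampling rate, the count is $(1+o(1))\log\log k/\log(3/2)$, from above and from below (Corollary 7.1). This is the signal model of the simulations in [1].
* **Equal magnitudes.** For $L>2k$ and enough measurements, the count is $\log^*n-\log^*(n/k)$ up to an additive constant (Theorem 8).

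The results are stated with side conditions, which keep the selected columns to a small fraction of $n$. The range $kL\le n$ of [1] is replaced by the requirement that $L$ times the iteration bound be at most $cn$.

The proofs compare AOLS with runs from which some columns are deleted. Deleting the false columns is the device of [3, 4], and a related conditioning appears in [15]. Lemma 4 is the Brownian motion argument of [4]. Grouping entries by magnitude follows [6, 14]. An iterated logarithm also arises in [16], where the measurements are chosen adaptively. The additional step here is to delete sets of *true* columns, although they contribute to $y$. This controls the missed indices down to the last one, with a single matrix and in the presence of false selections.

### 1.2 Organization

Section 2 fixes notation and recalls AOLS. Section 3 states the deletion principle. Section 4 contains the upper and lower bounds, and Section 5 concludes. Three proofs are given in the appendices.

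## 2 Preliminaries

### 2.1 Notation

The selections of AOLS do not change when $A$ is rescaled, so we take its entries to be $\mathcal N(0,1)$. Its columns are $a_j$, and $A_J$ is the submatrix indexed by $J$. Indices in the support $S^*$ of $x$ are *true* and the others are *false*. Norms are Euclidean or spectral, and logarithms are natural.

The *energy* of $J$ is $\|x_J\|^2$. The *dynamic range* $R$ is the ratio of the largest to the smallest nonzero magnitude. We write $\log^*z$ for the number of logarithms needed to bring $z$ to at most $1$, and set

$$\Delta=\log^*n-\log^*(n/k),\qquad 0\le\Delta\le\log^*k+1 .$$

A *layering* is a partition of $S^*$ into nonempty sets $I_1,\dots,I_D$, with the magnitudes in each set at least those in the next. Put

$$u_d=\min_{j\in I_d}x_j^2,\qquad \sigma_d=\sum_{i\ge d}\|x_{I_i}\|^2,\qquad \sigma_{D+1}=0 .$$

For $K\ge k$, the *$K$-peeling* of $x$ is

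$$U_0=S^*,\qquad U_{d+1}=\{j\in U_d:\ x_j^2<\|x_{U_d}\|^2/K\}. \tag{2}$$

Its *depth* $D_K(x)$ is the least $d$ with $U_d=\emptyset$. Each step removes a largest entry, so $D_K(x)\le k$. The sets $I_d=U_{d-1}\setminus U_d$ form a layering with $u_d/\sigma_d\ge1/K$.

We use two standard facts. The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+s$ of $\sqrt p$ with probability at least $1-2e^{-s^2/2}$ [17]. Also, by [18],

$$\Pr\{\chi_p^2\ge2p+3v\}\le e^{-v},\qquad \Pr\{\chi^2_p\le p-2\sqrt{pv}\}\le e^{-v}. \tag{3}$$

### 2.2 The AOLS Algorithm

Start from $S_0=\emptyset$. Let $P_t$ project onto the orthogonal complement of the columns indexed by $S_t$, and put $r_t=P_ty$. If $r_t=0$, the algorithm stops and returns the least-squares solution on $S_t$. Otherwise put $\hat r_t=r_t/\|r_t\|$. Iteration $t+1$ forms $S_{t+1}$ by adding the $L$ indices $j\notin S_t$ with the largest *scores*

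$$|a_j^\top\hat r_t|\,/\,\|P_ta_j\| .$$

Ties are broken by index. The smallest selected score is the *cutoff* of the iteration. After the algorithm stops, $S_t$ stays constant.

Let $M_t=S^*\setminus S_t$ be the missed set and $E_t$ its energy. Almost surely any $n$ columns are linearly independent. Hence, while $Lt+k\le n$, we have $r_t=0$ exactly when $M_t=\emptyset$, and the output is then $x$. Let $T$ be the first such $t$, with $T=\infty$ if there is none. Always $T\ge k/L$.

## 3 A Deletion Principle for Greedy Selection

The *$J$-deleted run* is AOLS applied to the same $y$, with the indices in $J$ ineligible for selection.

**Proposition 1.** *Fix $J\subseteq\{1,\dots,m\}$.*

*(a) If $J\cap S_t=\emptyset$, the actual and $J$-deleted runs agree through time $t$.*

*(b) The restriction of $A_J$ to $\{w\in\mathbb R^J:w^\top x_J=0\}$ is a standard Gaussian matrix independent of $(A_{J^c},A_Jx_J)$, and hence of the $J$-deleted run.*

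*Proof.* Removing candidates that are not among the top $L$ does not change the top $L$. This gives (a) by induction. For (b), the restrictions of a Gaussian matrix to orthogonal subspaces are independent. The deleted run is a function of $A_{J^c}$ and $y=A_{J^c}x_{J^c}+A_Jx_J$. ∎

The denominators $\|P_ta_j\|$, $j\in J$, play no part in the deleted run. This lets us analyze the exact AOLS rule.

## 4 Performance Analysis of AOLS

### 4.1 Lemmas

The first lemma acts as a restricted isometry property that is renewed at every iteration.

**Lemma 2.** *For $\delta\in(0,1)$ there is $c_0>0$ with the following property. Suppose $1\le s\le m$, $k\le c_0n$ and $s\log(em/s)\le c_0n$. With probability at least $1-e^{-c_0n}$, the following hold for all $t<T$ with $Lt\le c_0n$.*

*(i) The eigenvalues of $A_{S^*}^\top A_{S^*}$ lie in $[(1-\delta)n,(1+\delta)n]$. In particular $\|r_t\|^2\le(1+\delta)nE_t$.*

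*(ii) $\|P_ta_j\|^2\ge(1-\delta)n$ for every false $j\notin S_t$.*

*(iii) $\big\|A_{M_t}^\top r_t-(\|r_t\|^2/E_t)\,x_{M_t}\big\|\le\delta\sqrt n\,\|r_t\|$.*

*(iv) If $t<t'<T$ and $S_{t'}\setminus S_t$ contains at most $s$ false indices, then*

$$\frac{1-\delta}{\|r_{t'}\|^2}\le\frac1{\|r_t\|^2}+\frac1n\Big(\frac1{E_{t'}}-\frac1{E_t}\Big).$$

*Proof.* See Appendix A. ∎

The next lemma sharpens (iii) on small subsets of the missed set.

**Lemma 3.** *With probability at least $1-e^{-\sqrt n}$, for all $t<T$ with $Lt\le n/2$ and all nonempty $J\subseteq M_t$,*

$$\operatorname{dist}\big(A_J^\top r_t,\ \mathbb Rx_J\big)^2\le9\|r_t\|^2\Big(|J|\log\frac{ek}{|J|}+\sqrt n\Big).$$

*Proof.* Fix $t$ and $J\subseteq S^*$ with $|J|=p$. In the $J$-deleted run, the left side divided by $\|r_t\|^2$ is $\chi^2_{p-1}$, by Proposition 1(b). Apply (3) with $v=p\log(ek/p)+3\sqrt n$. There are at most $(ek/p)^p$ sets of size $p$, so a union bound gives failure probability at most $nke^{-3\sqrt n}\le e^{-\sqrt n}$. Proposition 1(a) transfers the bound to the actual run. ∎

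**Lemma 4** (after [4]). *Let $j$ be false and $\rho,\theta>0$. The probability that some $t$ satisfies $j\notin S_t$, $\|r_t\|^2\le\rho$ and $|a_j^\top r_t|\ge\theta$ is at most $2e^{-\theta^2/(2\rho)}$.*

*Proof.* It suffices to consider the $\{j\}$-deleted run, which is independent of $a_j$. Its residuals satisfy $r_s^\top r_t=\min\{\|r_s\|^2,\|r_t\|^2\}$. Given the run, $(a_j^\top r_t)_t$ therefore has the law of a standard Brownian motion sampled at the times $\|r_t\|^2$. Apply the maximal inequality on $[0,\rho]$. ∎

**Lemma 5.** *If $K\ge(1+\gamma)k$ with $\gamma>0$, then $D_K(x)\le C_\gamma\log(16R)/\log\log(16R)$.*

*Proof.* Put $\theta_d=\|x_{U_d}\|^2/K$, $k_i=|U_i\setminus U_{i+1}|$ and $\rho=k/K$. Squares in $U_{d+1}$ are below $\theta_d$, so $\theta_{d+1}\le\rho\theta_d$. It follows that

$$\theta_{d+1}\le\sum_{i>d}\frac{k_i}K\theta_{i-1}\le\theta_d\sum_{i>d}\frac{k_i}K\rho^{\,i-1-d}.$$

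Thus the ratios $\theta_{d+1}/\theta_d$ sum to at most $\rho/(1-\rho)\le1/\gamma$. Suppose $N=D_K(x)-2\ge1$. Since $U_{N+1}\ne\emptyset$, we have $\theta_N/\theta_0\ge R^{-2}$. The arithmetic-geometric mean inequality gives $(\gamma N)^N\le R^2$, and the claim follows. ∎

### 4.2 Upper bounds on the number of iterations

**Theorem 6.** *For each $\epsilon\in(0,1)$ there are $c,C>0$ such that the following holds. Fix a $k$-sparse $x$, a layering of it, and an integer $f\ge1$. Call layer $d$ smooth if*

$$\sigma_{d+1}\ge C\big(ku_de^{-cnu_d/\sigma_d}+\sigma_d/\sqrt n\big). \tag{4}$$

*Let $D_{\rm s}$ be the number of smooth layers, and put*

$$T_1=k+\Big\lfloor\frac{f-1}L\Big\rfloor,\qquad T_2=\Big\lfloor\frac{k+f}L\Big\rfloor+D_{\rm s}+(\Delta+6)(D-D_{\rm s}),\qquad T_*=\min\{T_1,T_2\}.$$

*If $LT_*\le cn$ and $(f+L)\log\frac{em}{f+L}\le cn$, then*

$$\Pr\{T\le T_*\}\ \ge\ 1-e^{-cn}-e^{-\sqrt n}-\frac{2m}f\sum_{d=1}^D\exp\Big(-(1-\epsilon)\frac{nu_d}{2\sigma_d}\Big). \tag{5}$$

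*If $T_*$ is replaced by $T_1$ throughout, the term $e^{-\sqrt n}$ can be omitted.*

*Proof.* Set $\eta=\epsilon/12$, $\delta=\eta^2/6$, $a=\eta^2/216$ and $C=2/(a\eta)$. We take $c\le a/2$ sufficiently small in terms of $\epsilon$.

Each of $k,f,L$ is at most $LT_*\le cn$, so $n$, $n/k$ and $m/f$ are at least $1/c$. The bound (5) is vacuous unless, for every $d$,

$$\frac{nu_d}{2\sigma_d}\ge\log\frac{2m}f\ge\frac1a. \tag{6}$$

We therefore assume (6).

Call a false index $j$ an *impostor* if, for some $d$ and some $t$ with $j\notin S_t$,

$$\|r_t\|^2\le(1+\eta)^2n\sigma_d\quad\text{and}\quad|a_j^\top r_t|\ge(1-5\eta)n\sqrt{u_d}.$$

We have $(1-5\eta)^2/(1+\eta)^2\ge1-\epsilon$. By Lemma 4 and Markov's inequality, the last term of (5) bounds the probability of $f$ or more impostors.

Assume that there are fewer than $f$, and that the conclusions of Lemma 2, with $s=f+L$, and of Lemma 3 hold. The rest of the proof is deterministic. Suppose for a contradiction that $T>T_*$, and consider the times $0\le t\le T_*$.

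*Step 1: two kinds of iteration.* Time $t$ is in *phase* $d$ if

$$(1+\eta)\sigma_{d+1}<E_t\le(1+\eta)\sigma_d .$$

Each time lies in exactly one phase, and the phase never decreases. The *head* at time $t$ is $M_t\cap(I_1\cup\dots\cup I_d)$. Its energy $B_t$ satisfies

$$B_t\ge E_t-\sigma_{d+1}>\max\{\eta E_t/2,\ \eta\sigma_{d+1}\}. \tag{7}$$

Put $\omega_t=nE_t/\|r_t\|^2$. Assume for now that $\omega_t\le1+2\eta$, which Step 2 will establish. Write $q_j=a_j^\top r_t$. A head index is *strong* if $q_j/x_j\ge(1-3\eta)n$, and *weak* if $q_j/x_j<(1-4\eta)n$. Since $\|r_t\|^2/E_t\ge(1-2\eta)n$, Lemma 2(i) and (iii) show that the head indices that are not strong have total energy at most

$$\frac{\delta^2n\|r_t\|^2}{\eta^2n^2}\le\frac{\eta E_t}8. \tag{8}$$

Call iteration $t+1$ *clearing* if it selects every head index that is not weak, and *saturated* otherwise. By (7) and (8), a clearing iteration satisfies

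$$E_{t+1}\le(1-\eta/3)E_t. \tag{9}$$

In a saturated iteration, every selected index scores at least as high as some true index $i$ with $|q_i|\ge(1-4\eta)n\sqrt{u_d}$. By Lemma 2(i) and (ii), every selected false index $j$ has

$$|q_j|\ge\sqrt{\tfrac{1-\delta}{1+\delta}}\,(1-4\eta)n\sqrt{u_d}\ge(1-5\eta)n\sqrt{u_d}.$$

Also $\|r_t\|^2\le(1+\eta)^2n\sigma_d$. So a saturated iteration selects only true indices and impostors.

*Step 2: the effect of false selections does not accumulate.* A *checkpoint* is time $0$ or the time at the end of a clearing iteration. We show by induction that $\omega_t\le1+2\eta$ always, and that $\omega_t\le1+\eta$ at checkpoints. Lemma 2(i) gives this for $t=0$.

For $t>0$, let $t_0<t$ be the last earlier checkpoint. Iterations $t_0+1,\dots,t-1$ are saturated, so $S_t\setminus S_{t_0}$ has at most $f+L$ false indices. Multiplying Lemma 2(iv) by $nE_t$ gives

$$(1-\delta)\omega_t\le1+(\omega_{t_0}-1)\frac{E_t}{E_{t_0}}\le1+\eta\frac{E_t}{E_{t_0}}.$$

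Hence $\omega_t\le(1+\eta)/(1-\delta)\le1+2\eta$. If $t$ is a checkpoint, (9) bounds the right side by $1+\eta-\eta^2/3\le(1+\eta)(1-\delta)$. This completes the induction.

Step 1 thus applies to all of the first $T_*+1$ iterations. At most $k$ of them select a true index. By (9), each of the others is saturated, and so selects $L$ impostors. Therefore $T_*+1\le T_1$. Lemma 3 has not been used, so this already proves the last sentence of the theorem.

*Step 3: what a clearing iteration leaves behind.* Suppose iteration $t+1$ is clearing and both $t$ and $t+1$ are in phase $d$. Let $W$ be the head at time $t+1$. All its indices were weak at time $t$. Put

$$B=\|x_W\|^2,\qquad b=B/u_d\ge1,\qquad \zeta_t=anu_d/E_t .$$

Then $|W|\le b$, and $\zeta_t\ge1$ by (6).

By (7) and (8), the strong indices have energy at least $B$. Choose a minimal set $Q$ of strong indices with energy at least $B$. Then $|Q|\le b+1$, so $J=W\cup Q$ has at most $3b$ elements. The vector

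$$w=\frac{x_Q}{\|x_Q\|^2}-\frac{x_W}{\|x_W\|^2}\in\mathbb R^J$$

is orthogonal to $x_J$. It satisfies $\|w\|^2\le2/B$ and $w^\top A_J^\top r_t\ge\eta n$. The squared distance in Lemma 3 is thus at least $\eta^2n^2B/2$. Using $\|r_t\|^2\le2nE_t$, we obtain

$$6\zeta_tb\le|J|\log(ek/|J|)+\sqrt n .$$

One of the two terms on the right is at least $3\zeta_tb$. If it is the second, then $B\le E_t/(a\sqrt n)$. Suppose it is the first. The function $p\mapsto p\log(ek/p)$ increases on $(0,k]$ to the value $k$. Hence $3b\le k$, and then $\zeta_t\le\log(ek/(3b))$. In both cases

$$B\le\max\{ku_de^{-\zeta_t},\ E_t/(a\sqrt n)\}. \tag{10}$$

*Step 4: counting clearing iterations.* If layer $d$ is smooth, then (4), (10) and $E_t\le2\sigma_d$ give $B\le\eta\sigma_{d+1}$. This contradicts (7) at time $t+1$. So at most one clearing iteration starts in the phase of a smooth layer.

For any layer, (7) gives $E_{t+1}\le2B/\eta$. With (10) and $c$ small, this yields

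$$\zeta_{t+1}\ge\frac{a\eta}2\min\Big\{\frac nk e^{\zeta_t},\ \sqrt n\,\zeta_t\Big\}\ge\min\Big\{\sqrt{n/k}\;e^{\zeta_t},\ n^{1/4}\zeta_t\Big\}.$$

Throughout the phase, $\zeta_t$ is nondecreasing and lies in $[1,n)$, because $E_t\ge u_d$. The second alternative in the minimum can therefore occur at most three times. Two occurrences of the first bring $\zeta_t$ to at least $e^{\sqrt{n/k}}\ge n/k$, and each further one raises $\log^*\zeta_t$ by at least one. So the first occurs at most $\Delta+2$ times. Allowing one more iteration to leave the phase, at most $\Delta+6$ clearing iterations start in it.

There are at most $\lfloor(k+f)/L\rfloor$ saturated iterations. Hence $T_*+1\le T_2$. Together with Step 2, this contradicts the definition of $T_*$. ∎

We first apply the theorem to the event studied in [1].

**Corollary 6.1.** *Let $\epsilon,\beta\in(0,1)$, $kL\le cn$ and $2L\log(em/L)\le cn$, with $c$ as in Theorem 6. If*

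$$n\ge\frac{2k}{1-\epsilon}\log\frac{2em}{\beta L},$$

*then AOLS recovers any fixed $k$-sparse $x$ within $k$ iterations with probability at least $1-\beta-e^{-cn}$.*

*Proof.* Take $f=L$ and $\Lambda=2m/(\beta L)$. We build the layers in order. Let $v_1\ge v_2\ge\cdots$ be the remaining squares and $\sigma$ their sum. Some $\ell$ satisfies

$$(1-\epsilon)\frac{nv_\ell}{2\sigma}\ge\log\frac{\Lambda k}\ell .$$

Otherwise, summing over $\ell$ would give $(1-\epsilon)n/2<k\log(e\Lambda)$, contrary to the hypothesis. Let the next layer consist of the $\ell$ largest remaining entries. The sum in (5) is then at most $\sum_d|I_d|/(\Lambda k)=1/\Lambda$, and $T_1=k$. ∎

**Corollary 6.2.** *For $\epsilon\in(0,1)$ there are $c',C'>0$ with the following property. Let $k\to\infty$, $m/k\to\infty$, $n\ge(2+\epsilon)k\log(m/k)$ and $L\le c'k$. In each case below, if $L\Gamma\le c'n$, then with probability tending to one*

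$$T\le(1+o(1))\,k/L+\Gamma .$$

*(a) The vector $x$ is fixed, $D=D_{(1+\epsilon/8)k}(x)$ satisfies $\log D=o(\log(m/k))$, and $\Gamma=(\Delta+6)D$. Here $D=1$ for equal magnitudes, and always $D\le C'\log(16R)/\log\log(16R)$.*

*(b) The nonzero entries are independent $\mathcal N(0,1)$ variables, and $\Gamma=\dfrac{\log\log k}{\log(3/2)}+C'(\Delta+1)$.*

*Proof.* Apply Theorem 6 with $\epsilon/16$ in place of $\epsilon$ and $f=\lceil k(k/m)^{\epsilon/8}\rceil=o(k)$. Its two side conditions hold for small $c'$. With $K=(1+\epsilon/8)k$,

$$(1-\epsilon/16)\,n/(2K)\ge(1+\epsilon/4)\log(m/k). \tag{11}$$

(a) Use the $K$-peeling. The last term of (5) is at most $2D(k/m)^{\epsilon/8}\to0$. The bound on $D$ is Lemma 5.

(b) Let $G(p)=\sum_jx_j^2\mathbf 1\{|x_j|<p\}$, so that $\mathbb EG(p)\le kp^3$. Fix $p\in[k^{-1/2},1]$. By Chernoff's bound, with probability $1-e^{-\Omega(\sqrt k)}$ at most $kp$ nonzero magnitudes are below $p$ and at least $kp/5$ lie in $[p/2,p)$. In that case

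$$kp^3/20\le G(p)\le kp^3. \tag{12}$$

Define $p_i=e^{-\ell_i}$ by $\ell_1=20$ and $\ell_{i+1}=\frac32\ell_i-\log\ell_i$. Since $\ell_{i+1}\ge\frac54\ell_i$, the series $\sum_i(\log\ell_i)/\ell_i$ converges, and so $\ell_i\asymp(3/2)^i$. Thus $\log\log k/\log(3/2)+O(1)$ of the $p_i$ are at least $k^{-2}$, and only $O(1)$ of these are below $k^{-1/4}$.

With probability tending to one, all of the following hold:

* no nonzero magnitude is below $k^{-2}$, and $\|x\|^2\le K$;
* (12) holds at every $p_i\ge k^{-1/2}$;
* $G(p_i)\le kp_i^3\ell_i$ at every $p_i\in[k^{-2},k^{-1/2})$, by Markov's inequality.

Condition on such an $x$. Layer the magnitudes of at least $p_1$ by $K$-peeling, cutting the last layer at $p_1$. The peeling thresholds start at most at $1$ and contract by $k/K$ at each step. This gives $O(1)$ layers, each with $u_d/\sigma_d\ge1/K$.

The other layers are the nonempty sets $\{j:p_{i+1}\le|x_j|<p_i\}$. Since $p_{i+1}^2=p_i^3\ell_i^2$, such a layer has $u_d/\sigma_d\ge\ell_i/k\ge i/K$. By (11), the last term of (5) is $O((k/m)^{\epsilon/8})$.

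If $p_i\ge k^{-1/4}$, then (12) gives $\sigma_{d+1}\ge kp_i^{9/2}/20$, whereas

$$ku_de^{-cnu_d/\sigma_d}\le kp_i^{cn/k},\qquad \sigma_d/\sqrt n\le kp_i^{9/2}k^{-1/8}.$$

As $n/k\to\infty$, all these layers are eventually smooth. Only $O(1)$ layers are not, and the claim follows. ∎

*Remark 1:* For bounded $R$, the choice $L=\lceil k/\log^*k\rceil$ eventually meets the conditions of (a), however slowly $m/k$ grows. It gives $T=O(\log^*k)$. If $k=m^{\theta+o(1)}$ with $0<\theta<1$, then $\Delta=O(1)$, and $L=\lfloor c'k\rfloor$ gives $T=O(1)$.

### 4.3 Lower bounds on the number of iterations

The peeling that gives the upper bound also gives a lower bound, with $K=n$.

**Theorem 7.** *There are absolute constants $c,C>0$ such that, for every $k$-sparse $x$ with $k\le n/4$ and every positive integer $t_*\le D_n(x)$ with $Lt_*\le n/4$,*

$$\Pr\{T<t_*\}\le Ct_*^2\big((n/m)^c+e^{-cn}\big).$$

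*Proof.* See Appendix B. ∎

**Corollary 7.1.** *Fix $\epsilon,\theta\in(0,1)$. Let $m\to\infty$, $k=m^{\theta+o(1)}$, $n=\lceil(2+\epsilon)k\log(m/k)\rceil$ and $L=\lfloor c'k\rfloor$. If the nonzero entries of $x$ are independent $\mathcal N(0,1)$ variables, then*

$$\frac T{\log\log k}\longrightarrow\frac1{\log(3/2)}\quad\text{in probability.}$$

*Proof.* The upper bound is Corollary 6.2(b). For the lower bound, put $p_0=1$ and $p_{d+1}^2=kp_d^3/(20n)$. Then

$$\log(1/p_d)=\big((3/2)^d-1\big)\log(20n/k).$$

With probability tending to one, (12) holds at every $p_d\ge k^{-1/2}$. For these $d$, induction shows that the set $U_d$ of the $n$-peeling contains the nonempty set $\{j\in S^*:|x_j|<p_d\}$. Hence

$$D_n(x)\ge\frac{\log\log k-\log\log(20n/k)}{\log(3/2)}-O(1).$$

Since $n/k=O(\log k)$, Theorem 7 completes the proof. ∎

*Remark 2:* The dependence on $R$ in Corollary 6.2(a) is also attained. Take $k,n,L$ as in Corollary 7.1, with magnitudes decreasing geometrically from $1$ to $1/k$. While the largest square in $U_d$ is at least $1/k$, the energy of $U_d$ is $\Omega(k/\log k)$ times that square. A step of the $n$-peeling then divides the largest square by only $O(\log^2k)$. Theorem 7 and Corollary 6.2(a) give $T=\Theta(\log R/\log\log R)$ with probability tending to one.

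For equal magnitudes the depth is one, and the iterated logarithm determines the count.

**Theorem 8.** *There are absolute constants $c,C>0$ with the following property. Let the nonzero entries of $x$ have equal magnitude. Suppose $L>2k$, $L\log(em/L)\le cn$ and $L(\Delta+6)\le cn$. If $n\to\infty$ and $m/n\to\infty$, then with probability tending to one*

$$\Delta-C\le T\le\Delta+6 .$$

*Proof.* See Appendix C. ∎

*Remark 3:* For example, $L=3k$, $n=k(\log^*k)^2$ and $m=n\log^*k$ give $T=(1+o(1))\log^*k$. So the factor $\Delta+6$ in Theorem 6 is optimal up to the additive constant.

## 5 Conclusions and Future Work

The iteration count of AOLS is governed by the batch size and by a peeling depth of the signal. For standard signal models it is far below $k$, and below the logarithmic bounds known for other pursuit methods. This holds at the first-order sampling threshold of $\ell_1$ minimization. The count is determined to first order for Gaussian entries, and up to an additive constant for equal magnitudes.

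For a general signal a gap remains. The upper bound uses $D_K$ with $K$ close to $k$ and a factor $\Delta+6$, while the lower bound uses $D_n$. Noisy measurements and non-Gaussian matrices are not treated here.

## Appendices

### A Proof of Lemma 2

Put $\theta=\delta/20$, and take $c_0$ small enough that $c_0+\sqrt{2c_0}\le\theta$. Fix $t$ with $Lt\le c_0n$, a nonempty $M\subseteq S^*$, and a set $N$ of at most $s$ false indices. Let $J=M\cup N$, so $|J|\le2c_0n$.

Condition on the $J$-deleted run, and suppose its residual at time $t$ is nonzero. Let $G$ be the restriction of $P_tA_J$ to $x_J^\perp$. By Proposition 1(b), it is a standard Gaussian map into the range of $P_t$. That range contains $\hat r_t$ and has dimension at least $(1-c_0)n$.

Except with probability $3e^{-\theta^2n/2}$, the singular values of $G$ lie within $2\theta\sqrt n$ of $\sqrt n$, and $\|G^\top\hat r_t\|\le2\theta\sqrt n$. The Gram matrix of $[\sqrt n\,\hat r_t,\ G]$ is then within $7\theta n\le\delta n$ of $nI$. So for all real $\alpha$ and all $w\perp x$ supported on $J$,

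$$\|\alpha r_t+P_tAw\|^2\ge(1-\delta)\big(\alpha^2\|r_t\|^2+n\|w\|^2\big),\qquad|r_t^\top Aw|\le\delta\sqrt n\,\|r_t\|\,\|w\|. \tag{13}$$

There are at most $n2^k(em/s)^s\le ne^{2c_0n}$ triples $(t,M,N)$. The eigenvalue bound in (i) fails with probability at most $2e^{-\theta^2n/2}$. Since $n\ge1/c_0$, the total failure probability is at most $e^{-c_0n}$ for small $c_0$. On the complementary event, Proposition 1(a) gives (13) for the actual run whenever $M=M_t$ and $N\cap S_t=\emptyset$.

The rest of (i) follows from $r_t=P_tA_{M_t}x_{M_t}$. For (ii), take $\alpha=0$ and let $w$ be the $j$th coordinate vector. For (iii), the identity $x_{M_t}^\top A_{M_t}^\top r_t=\|r_t\|^2$ gives the component of $A_{M_t}^\top r_t$ along $x_{M_t}$, and (13) bounds the orthogonal component.

For (iv), let $N$ be the set of false indices in $S_{t'}\setminus S_t$. Write $r_{t'}=A(x-z)$ with $z$ supported on $S_{t'}$. Then $r_{t'}=P_tr_{t'}=P_tAu$, where $u$ is $x-z$ with the coordinates in $S_t$ set to zero. This vector is supported on $M_t\cup N$ and agrees with $x$ on $M_{t'}$.

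Decompose $u=\alpha x_{M_t}+w$ with $w\perp x$, so that $r_{t'}=\alpha r_t+P_tAw$. Taking the inner product of $u$ with $x_{M_{t'}}/E_{t'}$ gives

$$1=\alpha+w^\top\big(x_{M_{t'}}/E_{t'}-x_{M_t}/E_t\big).$$

The vector in parentheses has squared norm $1/E_{t'}-1/E_t$. By Cauchy–Schwarz,

$$1\le\big(\alpha^2\|r_t\|^2+n\|w\|^2\big)\Big(\frac1{\|r_t\|^2}+\frac1n\Big(\frac1{E_{t'}}-\frac1{E_t}\Big)\Big).$$

By (13), the first factor is at most $\|r_{t'}\|^2/(1-\delta)$. ∎

### B Proof of Theorem 7

In this appendix $c,C$ are absolute constants that may change from line to line. We first show that cutoffs are not small.

**Lemma 9.** *Let $k\le n/4$, $Lt_*\le n/4$ and $0\le\lambda\le\sqrt{n/2}$. Let $\mathcal A$ be the event that one of the first $t_*$ iterations has cutoff below $\lambda/\sqrt n$. Then $\Pr\{\mathcal A\}\le Ce^{3\lambda^2}n/m$.*

*Proof.* For a unit vector $v$ independent of $a_j$,

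$$\Pr\{|a_j^\top v|\ge\lambda\|a_j\|/\sqrt n\}\ge\Pr\{\chi_1^2\ge4\lambda^2\}\Pr\{\chi^2_{n-1}\le2n\}\ge ce^{-3\lambda^2}=:p .$$

For a false $j$, let $\mathcal A_j$ be the analogue of $\mathcal A$ in the $\{j\}$-deleted run. On $\mathcal A_j$, take $v$ to be the normalized residual at the start of the first iteration with a low cutoff. If the displayed event occurs, the score of $j$ exceeds that cutoff. Proposition 1(a) then forces $j\in S_{t_*}$. Hence

$$\Pr\{j\in S_{t_*}\}\ge p\Pr\{\mathcal A_j\}\ge p\Pr\{\mathcal A,\ j\notin S_{t_*}\}.$$

Summing over false $j$ gives $Lt_*\ge p(m-k-Lt_*)\Pr\{\mathcal A\}\ge pm\Pr\{\mathcal A\}/2$. ∎

Take $\lambda^2=\min\{\frac16\log(m/n),\,n/2\}$ and let $\mathcal E=\mathcal A^c\cap\{\|A_{S^*}\|^2\le9n\}$. Then $\Pr\{\mathcal E^c\}\le C\sqrt{n/m}+2e^{-n/2}$.

Let $(U_s)$ be the $n$-peeling, and let $\mathcal G_s$ be the event that $U_s\setminus S_s$ carries at least half the energy of $U_s$. The event $\mathcal G_0$ is certain. The event $\mathcal G_{t_*-1}$ implies $T\ge t_*$, since $U_{t_*-1}\neq\emptyset$.

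Fix $s\le t_*-2$ and $j\in U_{s+1}$. Let $\mathcal H$ be the event that $\mathcal E$ and $\mathcal G_s$ hold and iteration $s+1$ selects $j$. Write $\sigma=\|x_{U_s}\|^2$ and $q_i=a_i^\top\hat r_s$, and recall that $x_j^2<\sigma/n$.

Independently of $A$, draw $i\in U_s$ with probability $x_i^2/\sigma$. For any $A$ in $\mathcal H$:

* $i\in S_s$ has probability at most $1/2$;
* $|x_i|\le|x_j|$ has probability at most $kx_j^2/\sigma\le1/4$;
* $|x_jq_i/x_i|>9$ has probability at most $1/9$, because the mean of its square is at most $9nx_j^2/\sigma\le9$.

So with probability at least $1/8$ none of these occurs. In that case put

$$g=\frac{x_ia_i+x_ja_j}{\sqrt{x_i^2+x_j^2}},\qquad\xi=\frac{x_ia_j-x_ja_i}{\sqrt{x_i^2+x_j^2}},\qquad\text{so that}\quad a_j=\frac{x_jg+x_i\xi}{\sqrt{x_i^2+x_j^2}}.$$

The definition of $\xi$ gives $|q_j|\le\sqrt2\,|\xi^\top\hat r_s|+9$. Also $\|P_sa_j\|\ge\|P'\xi\|/\sqrt2$, where $P'$ projects onto the orthogonal complement of $g$ and the columns in $S_s$. Its rank is at least $n/2$. The score of $j$ is at least $\lambda/\sqrt n$, so

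$$\|P'\xi\|^2<n/4\qquad\text{or}\qquad\sqrt2\,|\xi^\top\hat r_s|+9\ge\lambda/\sqrt8. \tag{14}$$

Since $i,j\notin S_s$, (14) also holds for the $\{i,j\}$-deleted run. For each fixed $i\ne j$, the vector $\xi$ is standard Gaussian and independent of that run and of $g$. In that run (14) therefore has probability at most $\pi=e^{-cn}+Ce^{-c\lambda^2}$. Hence $\Pr\{\mathcal H\}\le8\pi$.

Now fix $1\le t<t_*$, and note that $U_t\subseteq U_{s+1}$ for all $s<t$. Let $\mathcal E_t=\mathcal E\cap\mathcal G_0\cap\dots\cap\mathcal G_{t-1}$. Then

$$\mathbb E\big[\|x_{U_t\cap S_t}\|^2\,\mathbf 1_{\mathcal E_t}\big]\le8\pi t\,\|x_{U_t}\|^2 .$$

Markov's inequality gives $\Pr\{\mathcal E_t\setminus\mathcal G_t\}\le16\pi t$. Summing over $t$ yields $\Pr\{T<t_*\}\le\Pr\{\mathcal E^c\}+8\pi t_*^2$. By the choice of $\lambda$, this is the stated bound. ∎

### C Proof of Theorem 8

*Upper bound.* Apply Theorem 6 with $\epsilon=1/2$, $f=k$ and one layer. Then $T_2\le\Delta+6$. Since $cn\ge L\log(em/L)\ge k\log(em/k)$, the last term of (5) tends to zero for small $c$.

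On the event used in that proof, no iteration is saturated, because $L>k+f$. So (8) gives $E_t\le\eta E_{t-1}/8$. Step 2 and Lemma 2(i) then give

$$\|r_t\|\le\|r_{t-1}\|/2\qquad(1\le t<T). \tag{15}$$

With probability tending to one we also have $\|A_{S^*}\|^2\le9n$. By Lemma 9 we may further assume that all cutoffs in the first $\Delta+6$ iterations are at least $3/\sqrt n$.

*Lower bound.* By scaling and changing signs of columns, take the nonzero entries to equal $1$. We show that there is an absolute $C_1\ge1$ such that, with probability tending to one, every $t\le\Delta$ satisfies

$$n/|M_t|\le\sqrt{\log n}\quad\Longrightarrow\quad n/|M_{t+1}|\le\exp(C_1n/|M_t|). \tag{16}$$

This suffices. Indeed, $w_t=2C_1n/|M_t|$ then obeys $w_{t+1}\le e^{w_t}$ while $w_t\le\sqrt{\log n}$. So $M_t\ne\emptyset$ for all $t<\log^*\sqrt{\log n}-\log^*w_0=\Delta-O(1)$.

*Conditioning.* Fix $t$ and $M\subseteq S^*$ with $h=|M|\ge n/\sqrt{\log n}$. Form $\lfloor h/2\rfloor\ge h/3$ disjoint pairs $(i,j)$ in $M$. For each pair put $g=(a_j+a_i)/\sqrt2$ and $\xi=(a_j-a_i)/\sqrt2$.

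Condition on all the vectors $g$ and on all unpaired columns. This determines the $M$-deleted run, whose quantities we use below. If $t\ge1$, we may assume that (15) holds at time $t$ for this run.

The event $M_t=M$ requires that the deleted run has selected $S^*\setminus M$. It also requires that each column in $M$ scores below the cutoff in each of the first $t$ iterations. These conditions are sufficient as well, and each involves at most one $\xi$. Hence the vectors $\xi$ remain independent when we also condition on $M_t=M$.

Let $v$ be the unit vector along $r_t/\|r_t\|^2-r_{t-1}/\|r_{t-1}\|^2$, with $v=\hat r_0$ if $t=0$. For $s<t$, it lies in the range of $P_s$ and is orthogonal to $r_s$. For $t\geq 1$ we have $v^\top\hat r_t=(1-\|r_t\|^2/\|r_{t-1}\|^2)^{1/2}$. Thus $v^\top\hat r_t\ge1/2$ in all cases.

For each pair write $\xi=zv+\xi'+\xi''$. Here $\xi''$ is the component orthogonal to the span of $y$, $g$ and the columns in $S_t$, and $\xi'$ is the component within that span orthogonal to $v$. Put $\gamma=g^\top v$ and $Q=\|\xi''\|^2$. Before conditioning on $M_t=M$, the variables $z,\xi',Q$ are independent, $z$ is standard normal, and $Q$ is chi-square with at least $n/2$ degrees of freedom.

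Condition also on every $\xi'$. For $a=(g\pm\xi)/\sqrt2$ and $s<t$, the numerator $a^\top\hat r_s$ is now fixed. The quantity $2\|P_sa\|^2$ equals $(\gamma\pm z)^2+Q$ plus a fixed number. So the constraint on the pair has the form

$$Q>\varphi(z):=\max\{\varphi_+-(\gamma+z)^2,\ \varphi_--(\gamma-z)^2\}$$

with fixed $\varphi_\pm$. There is no constraint if $t=0$. Finally put $H=100\sqrt{n/h}$, and condition on which pairs have $|z|\le H$.

*Usable pairs.* Call a pair *usable* if $|z|\le H$, $|\gamma|\le H$ and $|(g+\xi')^\top\hat r_t|\le H/4$. This property is determined by the conditioning. We have

$$\sqrt2\,a_j^\top\hat r_t=(g+\xi')^\top\hat r_t+z\,v^\top\hat r_t. \tag{17}$$

When $\|A_{S^*}\|^2\le9n$, the sum of $\gamma^2+z^2$ over the pairs is at most $9n$. By (17), the sum of $((g+\xi')^\top\hat r_t)^2$ is then at most $54n$. So at most $873n/H^2\le h/10$ pairs are not usable, and at least $h/5$ are usable.

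For a usable pair, the conditional density of $z$ on $[-H,H]$ is proportional to $e^{-z^2/2}F(\varphi(z))$, where $F$ is the chi-square tail function. A chi-square density $p$ with at least two degrees of freedom satisfies $p(u+b)\ge e^{-b/2}p(u)$ for $b\ge0$. The same inequality follows for $F$. Since $\varphi$ varies by at most $4H^2$ on $[-H,H]$, the density of $z$ there is at least $e^{-5H^2/2}/(2H)$.

The right side of (17) vanishes at a point $z_0$ with $|z_0|\le H/2$. Given $z$, the law of $Q$ is a chi-square conditioned to exceed a threshold, so $Q\ge n/4$ with probability at least $1/2$. Thus $|z-z_0|\le1$ and $Q\ge n/4$ hold together with probability at least $\pi=e^{-3H^2}/2$.

On that event, $|a_j^\top\hat r_t|\le1/\sqrt2$ and $\|P_ta_j\|^2\ge n/8$. The score of $j$ is then at most $2/\sqrt n$, which is below the cutoff, so $j\in M_{t+1}$.

By independence and Chernoff's bound, at least $h\pi/10$ pairs contain an index with such a low score, except with probability $e^{-h\pi/40}$. Here $h\pi=n^{1-o(1)}$ uniformly, because $n/h\le\sqrt{\log n}$. Averaging over the conditioning and over the disjoint events $M_t=M$, and summing over $t\le\Delta$, proves (16). ∎
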